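# Over-fitting behavior of nearly linearly dependent radial basis units under Gaussian noise

Claude

*Autonomous unpublished manuscript*

***Abstract*— Hagiwara and Fukumizu showed that a Gaussian unit over-fits noise by shrinking its width, and left open the role of nearly linearly dependent units. We determine that role for units with a singularity of order $s$ at the center, such as Laplace and Matérn units. The inputs have a density bounded above and below on a cube of dimension $d\ge2$, the centers are bounded, and the widths are bounded away from zero. The units share one trainable width, although separate widths are allowed for Matérn units with $s\le2$. The degree of over-fitting of $k$ units on $n$ samples is then $2\lfloor k/q\rfloor\log n+O_P(\log\log n)$, where $q=s+1$ if $s$ is an even integer and $q=\lfloor s\rfloor+2$ otherwise. It is bounded in probability if $k<q$. For a shared width and $k>s+1$, we also find the exact polynomial rate at which the norm restriction of Hagiwara and Fukumizu can be relaxed.**

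## I. Introduction

The reduction of the training error that a network achieves on pure noise is called the degree of over-fitting. It is the amount that a model selection penalty has to offset, and its source tells us which parameters should be regularized.

For networks with unrestricted hidden weights, the degree of over-fitting grows at least like $\log n$, because the units can become steep or narrow [3][4]. Hagiwara and Fukumizu [1] proved that it is $o_P(\log n)$ if the normalized output has mean square at least a constant $\delta$ on the inputs. They deduced that the fitted width of a Gaussian unit tends to zero. In [2] they gave upper bounds in which $\delta$ decreases with $n$. The last section of [1] points out that a network can also violate the restriction when its units are nearly linearly dependent, and leaves the source of over-fitting undetermined for this reason. Bounded limit laws are known for analytic models with compact parameter sets [7], and for models whose normalized scores form a Donsker class [5][6]. The divergence studied here lies outside both theories.

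In this article, we show that near linear dependence alone produces over-fitting of order $\log n$, and we find the constant. For example, $k$ Laplace units with widths bounded below over-fit by $2\lfloor k/3\rfloor\log n$ to first order, although each unit satisfies both assumptions of [1]. Thus the restriction of [1] cannot be replaced by a restriction on the individual units. We then determine how fast $\delta$ may decrease before over-fitting sets in.

Our lower bounds use finite differences of units. These are a classical way of localizing radial functions [8], and their limits are known to make sets of networks non-closed [9]. The main work is to prove that no other cancellation does better. For this we bound the share of the output that one input can carry, as was done for sparse Fourier sums in [10]. We use Bautin's method for analytic families [11], and we control colliding units through moments, as is done for mixtures in [12]. We know of no earlier determination of the threshold $q$, the constant $2\lfloor k/q\rfloor$, or the critical rate for $\delta$.

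Section II describes the model. Section III states the upper bound. Section IV gives the matching lower bound and treats the norm restriction. Section V lists open questions, and the Appendix contains the longer proofs.

## II. Framework of regression estimation

Let $\mathbf X=(X_1,\dots,X_n)$ be the inputs. Let $\mathbf Y=(Y_1,\dots,Y_n)$ be i.i.d. $N(0,1)$ outputs, independent of $\mathbf X$. Euclidean norms are written $|\cdot|$ in $\mathbf R^d$ and $\|\cdot\|$ in $\mathbf R^n$. For a class $F$ closed under scalar multiplication, put

$$Z(f)=\frac{\langle \mathbf Y,f(\mathbf X)\rangle}{\|f(\mathbf X)\|},\qquad \Gamma(F)=\sup_{f\in F,\ f(\mathbf X)\ne0}Z^2(f).\tag{1}$$

The infimum of the empirical squared error over $F$ is $(\|\mathbf Y\|^2-\Gamma(F))/n$, so $\Gamma(F)$ is the degree of over-fitting of [1].

Fix $s>0$. Let $h(x)=|x|^s\log|x|$ if $s$ is an even integer, and $h(x)=|x|^s$ otherwise. We consider radial functions

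$$\varphi(x)=A(|x|^2)+h(x)B(|x|^2),\tag{2}$$

where $A,B$ are real entire functions and $B(0)\ne0$. The Matérn function $|x|^\nu K_\nu(|x|)$ has this form with $s=2\nu$ and $B'(0)\neq0$. The case $\nu=1/2$ is, up to a constant, the Laplace function $e^{-|x|}$.

Fix $M>K>0$ and $\tau>0$. The class $F_k$ consists of the networks

$$f(x)=\sum_{j=1}^k v_j\,\varphi\Big(\frac{x-b_j}{\sigma_j}\Big),\qquad v_j\in\mathbf R,\quad b_j\in[-M,M]^d,\quad \sigma_j\ge\tau,\tag{3}$$

subject to Assumption B below. A network is always considered together with its parameters. We define

$$q=\begin{cases}s+1&\text{if $s$ is an even integer},\\ \lfloor s\rfloor+2&\text{otherwise},\end{cases}\qquad m=\lfloor k/q\rfloor .\tag{4}$$

The derivatives of $\varphi$ of order at most $q-2$ are bounded near the origin.

In the parametrization of [1, Section V], Assumption 1 of that article restricts the networks to

$$F_k(\delta)=\Big\{f\in F_k:\ \|f(\mathbf X)\|^2\ge \delta n\big(\textstyle\sum_j|v_j|\big)^2\Big\}.\tag{5}$$

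## III. A probabilistic upper bound for $\Gamma(F_k)$

Throughout, $k$ and $d$ are fixed, and we make two assumptions.

*Assumption A:* We have $d\ge2$. The inputs are i.i.d. with a density on $\Omega=[-K,K]^d$ that lies between two positive constants.

*Assumption B:* One of the following holds.

- *Tied widths:* $\sigma_1=\dots=\sigma_k$, and the common value is trained.
- *Free widths:* the $\sigma_j$ are trained separately, $s\le2$, and $B'(0)\ne0$.

For $k\ge q$, let $\operatorname{rad}(f)$ be the least radius such that $f$ has $m$ disjoint groups of $q$ units, the centers of each group lying in a ball of that radius.

*Theorem 1:* Under Assumptions A and B, if $k<q$, then $\Gamma(F_k)=O_P(1)$. If $k\ge q$, there is a constant $C$ such that, for every sequence $\gamma_n\in[0,1]$,

$$\Gamma(\{f\in F_k:\operatorname{rad}(f)\ge\gamma_n\})\le 2(m-1)\log n+2\log\min(n,\gamma_n^{-d})+C\log\log n\tag{6}$$

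with probability tending to one. In particular, $\gamma_n=0$ gives $\Gamma(F_k)\le2m\log n+C\log\log n$. □

The proof is in the Appendix. It shows that a network can have a sharp peak only where $q$ centers are close together, however large the output weights are. There are at most $m$ such places, and choosing each of them contributes $2\log n$.

## IV. Over-fitting behavior of nearly dependent units

### A. Theoretical result

Fix a unit vector $e\in\mathbf R^d$ and an integer $p\ge q-1$. The function $t\mapsto\sum_{j=0}^p(-1)^j\binom pj h((t+j)e)$ is not smooth at $t=0$, so it is nonzero at some $t$. Fix such a $t$, and define

$$f_{y,\epsilon}(x)=\sum_{j=0}^p(-1)^j\binom pj\,\varphi\Big(\frac{x-y}{\tau}+\epsilon(t+j)e\Big).\tag{7}$$

For $y\in\Omega$ and small $\epsilon>0$, this is a network of $p+1$ units of width $\tau$, with $\sum|v_j|=2^p$. We use the identity

$$h(\epsilon w)=\epsilon^sh(w)+\epsilon^s(\log\epsilon)|w|^s,\tag{8}$$

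whose last term is present only for even $s$.

Suppose $p>s$. A $p$th difference with step $\epsilon$ annihilates polynomials of degree below $p$, and is $O(\epsilon^p)$ on smooth functions. Hence, uniformly for bounded $w$,

$$f_{y,\epsilon}(y+\tau\epsilon w)=\epsilon^s\Big(B(0)\sum_j(-1)^j\binom pj h(w+(t+j)e)+o(1)\Big).$$

The derivatives of $\varphi$ of order $p$ are $O(|w|^{s-p})$ on bounded sets. Therefore, for $x,y\in\Omega$,

$$|f_{y,\epsilon}(x)|\ge c\epsilon^s\ \text{ if }|x-y|\le c\epsilon,\qquad |f_{y,\epsilon}(x)|\le C\epsilon^p(\epsilon+|x-y|)^{s-p}.\tag{9}$$

The only other case is $p=s$ with $s$ even. Then the last term of (8) survives, and $|f_{y,\epsilon}(y)|\sim s!\,|B(0)|\,\epsilon^s\log(1/\epsilon)$.

In both cases $f_{y,\epsilon}(x)=O(\epsilon^p)$ for fixed $x\ne y$, so $f_{y,\epsilon}(x)/f_{y,\epsilon}(y)\to0$ as $\epsilon\to0$.

Take $p=q-1$, and add $m$ such networks located at $m$ of the inputs. The inputs are almost surely distinct. Thus the closure of $\{f(\mathbf X):f\in F_k\}$ contains every vector with at most $m$ nonzero coordinates, and $\Gamma(F_k)$ is at least the sum of the $m$ largest $Y_i^2$. The number of $i$ with $Y_i^2>2\log n-2\log\log n$ is binomial with mean of order $\sqrt{\log n}$. Hence, with probability tending to one,

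$$\Gamma(F_k)\ge2m\log n-2m\log\log n.\tag{10}$$

Now take $\gamma_n=n^{-1/d}(\log n)^{C'}$ in (6). For large $C'$, the right side of (6) is below that of (10) by more than one. On the other hand, a network whose empirical squared error is within $1/n$ of the infimum has $Z^2(f)\ge\Gamma(F_k)-1$. We have proved the following.

*Theorem 2:* Under Assumptions A and B,

$$\Gamma(F_k)=2\lfloor k/q\rfloor\log n+O_P(\log\log n).\tag{11}$$

If $k\ge q$, there is a constant $C'$ such that, with probability tending to one, every network whose empirical squared error is within $1/n$ of the infimum satisfies $\operatorname{rad}(f)\le n^{-1/d}(\log n)^{C'}$. □

The second assertion is the counterpart of the collapse of the width in [1]. When the widths cannot shrink, the centers collide in groups of $q$.

### B. Relaxation of the norm restriction

Standard chaining, in the form of Lemma 1 below, gives $\Gamma(F_k(\delta_n))=O_P(\log(2/\delta_n))$ for $\delta_n\le1$. So the conclusion of Theorem 1 of [1] persists for $\delta_n=n^{-o(1)}$. The next theorem determines how much further one can go.

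*Theorem 3:* Suppose that Assumption A holds, the widths are tied, and $p:=k-1>s$. Let $\alpha>0$.

(a) If $p<s+d/2$ and $\alpha<p/(p-s)$, then $\Gamma(F_k(n^{-\alpha}))=O_P(1)$.

(b) If $p<s+d/2$ and $\alpha>p/(p-s)$, then $\Gamma(F_k(n^{-\alpha}))\ge2\log n-2\log\log n$ with probability tending to one.

(c) If $p\ge s+d/2$, there is $c=c(\alpha)>0$ such that $\Gamma(F_k(n^{-\alpha}))\ge c\log n$ with probability tending to one. □

The proof is in the Appendix. By (c), the conclusion of [1] can fail for every polynomially decreasing $\delta_n$. In the range of (a) and (b), the degree of over-fitting instead jumps at a positive exponent.

In that range, the proof of (a) also shows that the networks normalized in $L^2$ of the input distribution index a bounded Gaussian process. Nevertheless $\Gamma(F_k)$ diverges. The cause is a peak that is negligible in $L^2$ but is placed exactly on an input.

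### C. Examples

| Unit | $s$ | $q$ | Widths covered |
|---|---|---|---|
| Matérn, $\nu<1/2$ | $2\nu$ | 2 | tied or free |
| Laplace | 1 | 3 | tied or free |
| Thin plate spline | 2 | 3 | tied |
| Matérn, $\nu=3/2$ | 3 | 5 | tied |
| Matérn, $\nu=5/2$ | 5 | 7 | tied |

For Laplace units of width one, the peak is the function

$$e^{-|x-y-\epsilon e|}-2e^{-|x-y|}+e^{-|x-y+\epsilon e|}.$$

It is about $-2\epsilon$ at $y$, and $O(\epsilon^2)$ at any other fixed point. For three Laplace units with tied widths and $d\ge3$, the restriction with $\delta_n=n^{-\alpha}$ keeps the degree of over-fitting bounded if $\alpha<2$. If $\alpha>2$, it leaves the leading term $2\log n$ unchanged.

## V. Conclusions and future works

Near linear dependence is a source of over-fitting in its own right. For the networks considered here, it contributes $2\log n$ for each complete group of $q$ units, where $q$ depends on the smoothness of the unit and not on the dimension. The singularity is essential. For Gaussian units there is no singular part, and the proof of Theorem 1 gives $O_P(1)$ for every fixed $k$, in line with [7].

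The lower bounds remain valid for free widths when $s>2$, but we have not proved matching upper bounds there. Our upper bounds also exclude $d=1$, where two Laplace units can cancel on a half-line. Theorem 3 leaves out the critical value of $\alpha$ and the case $k-1=s$ with $s$ even. The coefficient of $\log\log n$ in (11) is open.

## References

[1] K. Hagiwara and K. Fukumizu, "Over-fitting behavior of Gaussian unit under Gaussian noise", *Proc. IJCNN*, 2004.

[2] K. Hagiwara and K. Fukumizu, "Relation between weight size and degree of over-fitting in neural network regression", *Neural Networks*, **21**, 2008.

[3] K. Fukumizu, "Likelihood ratio of unidentifiable models and multilayer neural networks", *Ann. Statist.*, **31**, 2003.

[4] K. Hagiwara, "On the problem in model selection of neural network regression in overrealizable scenario", *Neural Computation*, **14**, 2002.

[5] E. Gassiat, "Likelihood ratio inequalities with applications to various mixtures", *Ann. Inst. H. Poincaré Probab. Statist.*, **38**, 2002.

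[6] X. Liu and Y. Shao, "Asymptotics for likelihood ratio tests under loss of identifiability", *Ann. Statist.*, **31**, 2003.

[7] S. Watanabe, *Algebraic Geometry and Statistical Learning Theory*, Cambridge University Press, 2009.

[8] N. Dyn, D. Levin and S. Rippa, "Numerical procedures for surface fitting of scattered data by radial functions", *SIAM J. Sci. Statist. Comput.*, **7**, 1986.

[9] P. Petersen, M. Raslan and F. Voigtlaender, "Topological properties of the set of functions generated by neural networks of fixed size", *Found. Comput. Math.*, **21**, 2021.

[10] T. Erdélyi, C. Musco and C. Musco, "Fourier sparse leverage scores and approximate kernel learning", *Proc. NeurIPS*, 2020.

[11] J.-P. Françoise and Y. Yomdin, "Bernstein inequalities and applications to analytic geometry and differential equations", *J. Funct. Anal.*, **146**, 1997.

[12] Y. Wu and P. Yang, "Optimal estimation of Gaussian mixtures via denoised method of moments", *Ann. Statist.*, **48**, 2020.

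[13] L. van den Dries and C. Miller, "On the real exponential field with restricted analytic functions", *Israel J. Math.*, **85**, 1994.

[14] M. C. Laskowski, "Vapnik-Chervonenkis classes of definable sets", *J. London Math. Soc.*, **45**, 1992.

[15] S. Boucheron, O. Bousquet and G. Lugosi, "Theory of classification: a survey of some recent advances", *ESAIM Probab. Stat.*, **9**, 2005.

[16] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer, 1996.

[17] R. C. Gunning and H. Rossi, *Analytic Functions of Several Complex Variables*, Prentice-Hall, 1965.

[18] C. A. Micchelli, "A constructive approach to Kergin interpolation in $\mathbf R^k$", *Rocky Mountain J. Math.*, **10**, 1980.

[19] H. Wendland, *Scattered Data Approximation*, Cambridge University Press, 2005.

## Appendix

Positive constants $c,C$ may depend on the fixed model, on the density bounds and on $\alpha$. They do not depend on $n$ or on the parameters of a network.

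On bounded sets, $\varphi$ is definable in the o-minimal structure $\mathbf R_{\mathrm{an},\exp}$ [13], and every definable family of sets has finite VC dimension [14]. Hence $F_k$ has finite pseudo-dimension, as does the class of all truncations $f\,\mathbf 1\{t\le|f|<t'\}$. Likewise, the sets

$$D=\{x\in\Omega:\ r\le|x-y|<r',\ |f(x)|\ge t\}$$

form a VC class. By the relative deviation inequalities for VC classes [15, Section 5], there is an event $E_n$, of probability tending to one, on which all these sets satisfy

$$\tfrac12n\mathbf P(X_1\in D)-C\log n\le\#\{i:X_i\in D\}\le2n\mathbf P(X_1\in D)+C\log n.\tag{12}$$

Put $\ell_n=(C_1\log n/n)^{1/d}$, with $C_1$ a large constant. On $E_n$, every ball of radius $t\ge\ell_n$ contains at most $Cnt^d$ inputs.

*Lemma 1:* Let $\mathcal W\subset\mathbf R^n$, viewed as a class of functions of $i$, have pseudo-dimension bounded by a constant. Suppose that $|w_i|\le H_i$ and $\|w\|\le\lambda\le\|H\|$ for all $w\in\mathcal W$. Then, for $0<\epsilon\le\|H\|$, the set $\mathcal W$ contains an $\epsilon$-net of size at most $(2\|H\|/\epsilon)^C$. Moreover,

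$$\mathbf E\sup_{w\in\mathcal W}|\langle\mathbf Y,w\rangle|\le C\lambda\sqrt{\log(2\|H\|/\lambda)}.$$

This is the covering bound for VC-subgraph classes with an envelope, followed by Dudley's inequality [16, Theorem 2.6.7 and Corollary 2.2.8].

We next separate the singular part of a network at a given scale. Put $R=\max(1,\sqrt dM)$ and $\Lambda=20\sqrt d$. Take $x\in\Omega$ and $0<r\le R$ such that no center has distance in $(r,\Lambda r)$ from $x$. Call a unit *near* if its center is within distance $r$ of $x$, and *far* otherwise. Set

$$z_j=(b_j-x)/r,\qquad \omega_j=r^2/\sigma_j^2,\qquad \Phi(w,\omega)=h(w)B(\omega|w|^2).$$

Let $\mu$ put mass $v_j\omega_j^{s/2}$ at $(z_j,\omega_j)$ for each near unit. Its atoms lie in the convex compact set $U=\{|z|\le1\}\times[0,R^2/\tau^2]$. By (8),

$$f(x+ru)=S_\mu(u)+G(u),\qquad S_\mu(u)=\int\Phi(u-z,\omega)\,d\mu(z,\omega),\tag{13}$$

where $G$ is a linear combination of at most $3k$ functions of the following forms.

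- A near unit contributes $A(\omega Q)$ and, for even $s$, $Q^{s/2}B(\omega Q)$. Here $Q=\sum_i(u_i-z_i)^2$.
- For a far unit, write $z_j=\xi/t$ with $|\xi|=1$ and $0<t\le1/\Lambda$. Put $\omega'=|b_j-x|^2/\sigma_j^2$, which is bounded. The unit is a combination of $A(\omega'Q)$, $Q^{s/2}B(\omega'Q)$ and $Q^{s/2}(\log Q)B(\omega'Q)$, where now $Q=\sum_i(tu_i-\xi_i)^2$.

In the far case, $|Q-1|<1/2$ on the complex polydisc $\{\max_i|u_i|\le4\}$, also for $t=0$. Thus each listed function is jointly holomorphic near the product of this polydisc and a fixed compact parameter set. Let $\mathcal G$ be the set of all linear combinations of at most $3k$ such functions. Write $G_\beta$ for the Taylor coefficients of $G$ at $0$.

*Lemma 2:* There is an integer $J$ such that, with $[G]=\max_{|\beta|\le J}|G_\beta|$, we have $|G_\beta|\le C4^{-|\beta|}[G]$ for all $G\in\mathcal G$ and all $\beta$.

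**Proof.** By homogeneity, we may take the coefficients of the combination in $[-1,1]$. Then $G$ belongs to one of finitely many holomorphic families $G(u;\theta)$, with $\theta$ in a compact set. Fix $\theta_0$. Cauchy's inequality gives $|G_\beta(\theta)|\le C4^{-|\beta|}$ on a complex neighborhood $V$ of $\theta_0$. By Noetherianity, the germs $G_\beta$ with $|\beta|\le J$ generate the ideal of all $G_\beta$ at $\theta_0$, for some $J$.

We apply the theorem on ideals with bounds [17, Section II.D]. It gives a smaller neighborhood on which every bounded holomorphic function $\psi$ on $V$ with germ in this ideal is a combination of the generators, with coefficients bounded by $C\sup_V|\psi|$. Taking $\psi=G_\beta$ proves the assertion near $\theta_0$, and compactness finishes the proof. □

In the next two lemmas, $j\ge1$ is fixed and $\mu$ is a signed measure on $U$ with at most $j$ atoms. Let $[\mu]$ be the largest absolute value of its moments of order at most $j-1$. Put $N=[\mu]+[G]$.

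*Lemma 3:* For every smooth $\psi$, we have $|\int\psi\,d\mu|\le C[\mu]\,\|\psi\|_{C^{j-1}(U)}$.

**Proof.** The Kergin interpolant of $\psi$ at the atoms is a polynomial of degree at most $j-1$ that agrees with $\psi$ there. By its integral formula [18], its coefficients are bounded by $C\|\psi\|_{C^{j-1}(U)}$. Integrate this polynomial against $\mu$. □

*Lemma 4:* Suppose either that $j-1<s+d$ and all atoms of $\mu$ have the same $\omega$, or that $j\le2$ and $B'(0)\ne0$. For every $\eta>0$ there is $c>0$ such that, for all such $\mu$ and all $G\in\mathcal G$, the set

$$\{u:\ |u|<2,\ |S_\mu(u)+G(u)|<cN\}$$

has Lebesgue measure at most $\eta$.

**Proof.** Otherwise there are pairs $(\mu_l,G_l)$ with $N=1$ for which $\{|S_{\mu_l}+G_l|<1/l\}$ has measure greater than $\eta$. Pass to a subsequence along which the locations of the atoms converge. By Lemma 2, we may assume that $G_l$ converges to an analytic function $G$, coefficientwise and uniformly on $|u|\le2$. By Lemma 3, we may assume that $\mu_l$ converges to a distribution $T$ of order at most $j-1$, supported on the limit locations. The moments converge, so $T$ and $G$ are not both zero.

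Remove from the ball $|u|<2$ the $z$-coordinates of the limit locations. On the remaining set, $S_{\mu_l}+G_l$ converges pointwise to the analytic function

$$W(u)=\langle T,\Phi(u-\cdot,\cdot)\rangle+G(u).$$

By Fatou's lemma, $W$ vanishes on a set of measure at least $\eta$. The punctured ball is connected because $d\ge2$, so $W\equiv0$. In particular $T\ne0$.

Choose a point $z_0$ over which $T$ has a nonzero part. Let $W_0(w)$, with $w=u-z_0$, be the contribution of that part to $W$. All other contributions are smooth near $z_0$. Hence $W_0$ agrees with a smooth function on a punctured neighborhood of $0$. We show that this is impossible.

Let $\chi$ be a smooth cutoff equal to one near $0$. The Fourier transform of $\chi(w)h(w)|w|^{2i}$ is $c_i|\zeta|^{-s-d-2i}$, with $c_i\ne0$, plus a rapidly decreasing term as $|\zeta|\to\infty$ [19, Chapter 8]. By Taylor expansion, if $E$ is entire and vanishes to order exactly $i$ at $0$, then the transform of $\chi h\,E(|w|^2)$ is asymptotic to a nonzero multiple of $|\zeta|^{-s-d-2i}$.

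In the first case of the lemma, $T$ involves no derivative in $\omega$. Thus $W_0=P(\partial)\Phi(\cdot,\omega)$ for a nonzero polynomial $P$ of degree less than $s+d$. Derivatives of $\Phi$ of these orders are locally integrable and equal the distributional derivatives. So $P(\partial)(\chi\Phi)$ is smooth if $\chi$ has small support. But its Fourier transform is not rapidly decreasing in a direction where the leading form of $P$ is nonzero. This is a contradiction.

In the second case, the part of $T$ over $z_0$ is either a combination of at most two point masses or a functional of order at most one at a single point. Hence

$$W_0=\xi\cdot\nabla_w\Phi(w,\omega)+h(w)E(|w|^2),$$

where $E(t)$ is $c_1B(\omega_1t)+c_2B(\omega_2t)$ with $\omega_1\ne\omega_2$, or $c_1B(\omega t)+c_2tB'(\omega t)$. Here $(\xi,c_1,c_2)\ne0$. Since $B(0)B'(0)\ne0$, the first two Taylor coefficients of $E$ vanish only if $c_1=c_2=0$. So $\xi\ne0$ or $E\not\equiv0$. Again the Fourier transform of $\chi W_0$ is not rapidly decreasing, a contradiction. □

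Let $\rho_f(x)$ be the minimum of $1$ and the distance from $x$ to the $q$th nearest center of $f$, counted with multiplicity. If $k<q$, put $\rho_f\equiv1$.

*Lemma 5:* On $E_n$, for all $f\in F_k$ and all $x\in\Omega$ with $\rho_f(x)\ge\ell_n$,

$$f(x)^2\le\frac{C\,\|f(\mathbf X)\|^2}{n\,\rho_f(x)^d}.\tag{14}$$

**Proof.** Write $\rho=\rho_f(x)$. Among the radii $r=\rho\Lambda^{-i}$, $1\le i\le k+1$, there is one such that no center has distance in $(r,\Lambda r)$ from $x$. Use (13) with this $r$. Since $r<\rho$, there are at most $j=q-1$ near units. By Assumption B, Lemma 4 applies with this $j$.

The derivatives of $\Phi$ of order at most $q-2$ are bounded on bounded sets. Lemma 3, applied to mollifications of $\Phi$, and Lemma 2 therefore give $|f(x)|\le CN$.

The set $\{|u|<2:\ x+ru\in\Omega\}$ has measure at least a constant $2\eta$. By Lemma 4, the set of $y\in\Omega$ with $|y-x|<2r$ and $|f(y)|\ge cN$ has probability at least $c\rho^d$. By (12) and the choice of $C_1$, it contains at least $cn\rho^d$ inputs. Thus $\|f(\mathbf X)\|^2\ge cn\rho^dN^2$, which proves (14). □

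**Proof of Theorem 1.** Condition on inputs in $E_n$, and write $w=f(\mathbf X)/\|f(\mathbf X)\|$. If $k<q$, Lemma 5 gives $w_i^2\le C/n$, and Lemma 1 proves the assertion.

Let $k\ge q$. Lemma 5 and $w_i^2\le1$ give

$$w_i^2\le C\ell_n^d\big/\max(\rho_f(X_i),\ell_n)^d.\tag{15}$$

For $l=1,\dots,m$ in turn, choose $q$ of the remaining centers whose smallest enclosing ball has the least radius, and remove them. Let $y_l\in[-M,M]^d$ and $r_l$ be the center and radius of that ball. Then $r_1\le\dots\le r_m$ and $r_m\ge\operatorname{rad}(f)$.

Given $x$, let $\rho'$ be its distance to the $q$th nearest center. Fewer than $q$ centers remain at the end, so one of these $q$ nearest centers is removed. At the first step $l$ at which this happens, all $q$ of them were available. Hence

$$r_l\le\rho',\qquad |x-y_l|\le\rho'+r_l\le2\rho'.\tag{16}$$

Suppose $\operatorname{rad}(f)\ge\gamma_n$. Put $t_l=\ell_n$ for $l<m$, and $t_m=\max(\ell_n,\gamma_n)$. Round $y_l$ to a point $y_l'$ of a fixed grid of mesh $t_l$. There are at most $Cn^{m-1}\min(n,\gamma_n^{-d})$ possible tuples $(y'_1,\dots,y'_m)$. By (15) and (16),

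$$w_i^2\le H_i^2:=C\sum_{l=1}^m\frac{\ell_n^d}{(t_l+|X_i-y_l'|)^d}.$$

Summing over dyadic shells around each $y_l'$ gives $\|H\|^2\le C\ell_n^d\,n\log n\le C\log^2n$.

By Lemma 1, the vectors $w$ belonging to one tuple have a $(1/\log n)$-net of $(\log n)^C$ unit vectors. Let $\mathcal N$ be the union of these nets. Then

$$\log|\mathcal N|\le(m-1)\log n+\log\min(n,\gamma_n^{-d})+C\log\log n.$$

By the union bound, with probability tending to one,

$$\max_{w'\in\mathcal N}\langle\mathbf Y,w'\rangle^2\le2\log|\mathcal N|+\log\log n.$$

It remains to bound the differences between the vectors $w$ and their nearest net points. These have norm at most $1/\log n$. By Lemma 1 with $H_i=1$, their $\epsilon$-covering number is at most $(Cn/\epsilon)^C$. Dudley's inequality bounds the expected supremum of their absolute inner products with $\mathbf Y$ by $C/\sqrt{\log n}$. They therefore add only $O_P(1)$ to the squared maximum, and (6) follows. □

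**Proof of Theorem 3(a).** Condition on inputs in $E_n$. Use (13) with $x=0$, $r=R$ and $j=k$, so that all units are near. Lemma 4 applies because $p<s+d$. Together with (12), it gives

$$a:=\|f(\mathbf X)\|/\sqrt n\ge cN.$$

For $f\in F_k(n^{-\alpha})$, the total variation of $\mu$ is at most $C\sum|v_j|\le Can^{\alpha/2}$.

Let $\chi$ be a smooth cutoff supported in the unit ball and equal to one near $0$. For $0<t\le1$, define

$$\Phi_t(w,\omega)=\big(h(w)-t^s\chi(w/t)h(w/t)\big)B(\omega|w|^2).$$

By (8), this function is smooth. It equals $\Phi$ for $|w|\ge t$. On bounded sets, $|\Phi-\Phi_t|\le Ct^s$ and $\|\Phi_t\|_{C^p}\le Ct^{s-p}$.

Let $\Delta(x)$ be the distance from $x\in\Omega$ to the nearest center. Applying Lemma 3 to $\Phi_t$ with $t=\min(1,\Delta(x)/R)$, and using Lemma 2, we obtain

$$|f(x)|\le CN\Delta(x)^{s-p}.\tag{17}$$

For an arbitrary $t$, the same lemmas give $|f(x)|\le Ca(t^{s-p}+n^{\alpha/2}t^s)$. With $t=n^{-\alpha/(2p)}$, this becomes

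$$|f(x)|\le Can^{1/2-c_0},\qquad c_0=\frac12-\frac{\alpha(p-s)}{2p}>0.\tag{18}$$

Choose $\eta>0$ such that $(2+\eta)(p-s)<d$ and $(2+\eta)(1/2-c_0)<1$. Use (18) for the $O(\log n)$ inputs within $\ell_n$ of a center, and use (17) on dyadic shells for the others. This yields

$$\frac1n\sum_i|f(X_i)/a|^{2+\eta}\le C.$$

Split $w=f(\mathbf X)/(a\sqrt n)$ according to the level sets $|f/a|<1$ and $2^{l-1}\le|f/a|<2^l$, $l\ge1$. The $l$th piece has envelope $2^l/\sqrt n$ and norm at most $\min(1,C2^{-l\eta/2})$. By Lemma 1,

$$\mathbf E\big[\sup|Z(f)|\ \big|\ \mathbf X\big]\le C\sum_{l\ge0}2^{-l\eta/2}\sqrt{l+1}<\infty.\qquad\square$$

**Proof of Theorem 3(b).** Since $\alpha>1+s/(p-s)$, we can choose $\kappa$ such that $c_1:=\kappa(p-s)-1/2>0$ and $1+2s\kappa<\alpha$. Put $\epsilon=n^{-\kappa}$ and $f_i=f_{X_i,\epsilon}$. By (9), $|f_i(X_i)|\ge c\epsilon^s$, so $f_i\in F_k(n^{-\alpha})$ for large $n$. Since $2(p-s)<d$, (9) also gives

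$$\mathbf E\sum_{i'\ne i}f_i(X_{i'})^2\le Cn\epsilon^{2p}=C\epsilon^{2s}n^{-2c_1}.$$

Call $i$ good if this sum is at most $\epsilon^{2s}n^{-c_1}$. By Markov's inequality, at least $n/2$ indices are good with probability tending to one.

For good $i$, the normalized vector $f_i(\mathbf X)/\|f_i(\mathbf X)\|$ is within $Cn^{-c_1/2}$ of the $i$th coordinate vector, up to sign. By the union bound,

$$\max_{i\text{ good}}\big||Z(f_i)|-|Y_i|\big|=O_P\big(n^{-c_1/2}\sqrt{\log n}\big).$$

The good indices depend only on $\mathbf X$. Hence $\max_{i\text{ good}}Y_i^2=2\log n-\log\log n+O_P(1)$, which proves (b). □

**Proof of Theorem 3(c).** Put $\epsilon=n^{-\kappa}$ with $0<\kappa<\min(1/d,\alpha/(2s+d))$, and condition on inputs in $E_n$. Let $y\in[-K/2,K/2]^d$ and $0<\theta<1/2$. By (9) and (12), the inputs within $c\epsilon$ of $y$ contribute at least $cn\epsilon^{2s+d}$ to $\|f_{y,\epsilon}(\mathbf X)\|^2$. So $f_{y,\epsilon}\in F_k(n^{-\alpha})$ for large $n$.

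We claim that, for a suitable $\theta$ and large $n$, the inputs farther than $\epsilon^\theta$ from $y$ contribute at most $1/100$ of this squared norm. By (9), a dyadic shell of radius $t\ge\epsilon$ contributes at most $Cn\epsilon^{2p}t^{d-2(p-s)}$.

If $p>s+d/2$, the fraction contributed by the distant inputs is at most $C\epsilon^{(1-\theta)(2p-2s-d)}$, which tends to zero.

If $p=s+d/2$, the distant inputs contribute at most $Cn\epsilon^{2p}(1+\theta\log(1/\epsilon))$. As $w\to0$,

$$\partial_e^p\varphi(w)=B(0)\,\partial_e^ph(w)+o(|w|^{s-p}).$$

The function $\partial_e^ph$ is homogeneous of degree $s-p$. It is not identically zero, because $h$ is not a polynomial on a line parallel to $e$ that misses the origin. By the mean value theorem for differences, $|f_{y,\epsilon}(x)|\ge c\epsilon^p|x-y|^{s-p}$ for $x-y$ in a fixed open cone with $C\epsilon\le|x-y|\le c$. By (12), each dyadic shell between $C\epsilon$ and $\sqrt\epsilon$ contributes at least $cn\epsilon^{2p}$. The total is thus at least $cn\epsilon^{2p}\log(1/\epsilon)$, and a small $\theta$ proves the claim.

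Now let $y$ range over a grid of mesh $3\epsilon^\theta$ in $[-K/2,K/2]^d$. The balls of radius $\epsilon^\theta$ around the grid points are disjoint. By the claim, we obtain at least $cn^{\kappa\theta d}$ normalized vectors at mutual distance at least $1/2$. Sudakov's inequality [16, Appendix A.2] shows that the expected maximum of their inner products with $\mathbf Y$ is at least $c\sqrt{\log n}$. This maximum is a 1-Lipschitz function of $\mathbf Y$, so its variance is at most one. Chebyshev's inequality completes the proof. □
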